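# A Short Proof of the Regret Bound for Satisficing in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiabolhassan and Ortner proved that in a communicating Markov decision process (MDP) their algorithm SAT-RL has bounded expected regret with respect to any satisfaction level $\sigma$ below the optimal average reward. We give a short proof of this theorem, for the same algorithm and under the same assumptions. The empirical average reward of a policy is written as a convex combination of i.i.d. sample means, each of which estimates the true average reward. Hoeffding's inequality then counts the costly episodes as in a bandit problem. The resulting bound is also sharper: one term disappears, another improves by a factor of the number of states, and a ratio of gaps suspected to be an artifact is removed.

**Key words:** reinforcement learning, Markov decision process, satisficing, regret

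**MSC2000 subject classification:** Primary: 68Q32; secondary: 68T05, 90C40

## 1. Introduction

A learner who aims at optimal behavior must keep testing alternatives, and so accumulates regret forever. A learner who only has to reach a given level $\sigma$ may settle on any policy that is good enough. Hajiabolhassan and Ortner [4] made this precise for reinforcement learning with average rewards. Their main result, Theorem 2 of [4], says that if some policy exceeds $\sigma$, then at all times the expected $\sigma$-regret of the algorithm SAT-RL is

$$\tilde O\left(\frac{AS^2D^{7/2}}{(\Delta_*^\sigma)^2}+\frac{(\Delta_*^\sigma)^{2S-2}A^2}{D^{S-5/2}S^{S-3}}+\frac{\Delta^{\sigma,+}AS^2D_W^3}{(\Delta^{\sigma,-})^2}\right), \tag{1}$$

in the notation of Section 1.2. Their proof determines how many samples make the estimated rewards and transition probabilities accurate, transfers this accuracy to average rewards, and treats the episodes before and after that point separately. It takes eleven lemmas and two propositions.

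In this paper we show that the accuracy of the model need not be considered at all. With each relevant policy $\pi$ and each state we associate one i.i.d. sequence of real numbers, whose mean is the true average reward of $\pi$. The empirical average reward of $\pi$ is exactly a convex combination of the sample means of these sequences. Hence each wrong decision of SAT-RL can be blamed on a single sample mean lying on the wrong side of $\sigma$.

We first review related work and fix notation. Section 2 states the tools we use, and Section 3 recalls SAT-RL. Section 4 proves a bound that implies (1).

### 1.1. Related Work

For bandits, constant regret was obtained by Bubeck et al. [2] under prior knowledge of the mean rewards, and by Michel et al. [9] for satisficing. Our counting follows the pattern of their proofs. Feng et al. [3] treat more general bandit problems with a different algorithm. For MDPs we know of no proof of (1) other than that of [4].

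From [4] we keep the division of the regret into three parts and two observations: the exploited policy has one recurrent class also in the true MDP, and an exploitation episode raises the sample counts on which it was based. We do not use the perturbation bound of [11] or its extension by auxiliary MDPs, the $L^1$ deviation inequality of [14], or a cited cover time theorem. The episode frequencies of [4] and their thresholds $\theta,\theta_*$ are not needed either.

The individual devices below are known. The bound on the optimal bias in Lemma 1 goes back to [1, 6]. Lemma 2 is a form of the perturbation identity for Markov chains [12], and can also be read as invariance under potential-based reward shaping [10]. Hoeffding's inequality for true value functions, combined with a union bound over policies, was used by Jiang et al. [7] for discounted planning. Our contribution is to show that these devices can replace the approximation analysis of [4].

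### 1.2. Setting and Notation

The setting is that of [4]. The MDP $M$ has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, transition probabilities $p(s'|s,a)$, and random rewards in $[0,1]$ with means $r(s,a)$. A policy is a map $\pi:\mathcal S\to\mathcal A$. Its average reward from state $s$ is $\rho_\pi(M,s)$, abbreviated to $\rho_\pi$ when it does not depend on $s$. This is the case if $\pi$ is *unichain*, that is, has a single recurrent class in $M$.

**Definition 1.** Let $d_\pi(s,z)$ be the expected number of steps that $\pi$ needs to get from $s$ to $z$ in $M$. The *diameter* and the *worst-case diameter* are

$$D:=\max_{s\ne z}\min_\pi d_\pi(s,z),\qquad D_W:=\max\{d_\pi(s,z):\ \pi \text{ a policy},\ s\neq z,\ d_\pi(s,z)<\infty\}.$$

For $S=1$ both are taken to be $1$. We assume that $M$ is *communicating*, meaning $D<\infty$. Then $1\le D\le D_W$, and the optimal average reward $\rho^*$ is the same from all states.

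#### 1.2.1. The $\sigma$-regret

Fix a level $\sigma\in[0,1]$. An episode that starts in $s$ and follows $\pi$ costs $\max\{0,\sigma-\rho_\pi(M,s)\}$ per step. As in [4], a step taken by a sampling subroutine costs $1$. The *$\sigma$-regret* is the sum of these costs.

Let $\Delta_*^\sigma:=\rho^*-\sigma$. Let $\Delta^{\sigma,-}$ and $\Delta^{\sigma,+}$ be the smallest and the largest positive value of $\sigma-\rho_\pi$ among policies with state independent average reward. If there is no such value, terms containing these gaps are read as $0$.

## 2. Preliminaries

### 2.1. Standard Facts

*Hoeffding's inequality* [5] states that the mean of $n$ i.i.d. variables with values in an interval of length $H$ exceeds its expectation by $x>0$ or more with probability at most $\exp(-2nx^2/H^2)$. The same holds for downward deviations. We sum tail bounds by means of

$$\sum_{n\ge1}\min\{1,Ke^{-cn}\}\le\int_0^\infty\min\{1,Ke^{-cu}\}\,du=\frac{1+\log K}{c}\qquad(K\ge1,\ c>0). \tag{2}$$

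In a communicating MDP the *optimality equation*

$$\rho^*+h(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)\,h(s')\Big\}\qquad(s\in\mathcal S) \tag{3}$$

has a solution $h$, and a policy attaining the maxima is optimal [8, Theorem 38.2].

### 2.2. GOSPRL

SAT-RL calls two subroutines of Tarbouriech et al. [13], which we treat as black boxes just as [4] does. GOSPRL$(\bar b,\delta)$ collects $\bar b(s,a)$ samples of every pair $(s,a)$ within $\tilde O(D\sum_{s,a}\bar b(s,a)+AS^2D^{3/2})$ steps with probability at least $1-\delta$ [13, Theorem 1]. GOSPRL-Diam$(\delta,\varepsilon)$ estimates the diameter. We need the following, for integers $G=\tilde O(AS^2D^{3/2})$ and $G'=\tilde O(AS^2D^3)$ and any initial state.

* **(G1)** If $\bar b\le S+1$, then with probability at least $\frac12$, GOSPRL$(\bar b,\frac12)$ collects its samples within $G$ steps.
* **(G2)** With probability at least $\frac12$, GOSPRL-Diam$(\frac12,\frac12)$ stops within $G'$ steps, and the transitions it has observed connect every state to every other.

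Following [4], a call takes at most $G$, respectively $G'$, steps whether or not it succeeds, and failed calls are repeated. Given any past, such a loop has expected length at most $2G$, respectively $2G'$. The Appendix spells out two points left implicit in [4]: how (G2) follows from [13], and how to cut off calls without knowing $D$.

## 3. Algorithm SAT-RL

We restate Algorithm 1 of [4]. Let $N(s,a)$ count how often $a$ has been played in $s$. The *empirical MDP* has the observed mean rewards and transition frequencies. At the start of episode $k$ we denote the counts by $N_k$, the empirical MDP by $M_k$, and the current state by $s_k$. The instruction Collect$(b)$ stands for running GOSPRL$(\max\{0,b-N\},\frac12)$ repeatedly until all counts are at least $b$.

> **Algorithm 1** SAT-RL [4]
>
> 1. Set $b:=S+1$ and Collect$(b)$.
> 2. While the empirical MDP is not communicating, run GOSPRL-Diam$(\frac12,\frac12)$.
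> 3. For $k=1,2,\dots$, choose an optimal policy $\pi_k$ of $M_k$ that has a single recurrent class $I_k$ in $M_k$.
>    * If $\rho_{\pi_k}(M_k,s_k)\ge\sigma$, follow $\pi_k$ until every state of $I_k$ has been visited (*exploitation episode*).
>    * Otherwise, set $b:=b+S$ and Collect$(b)$ (*exploration episode*).

Lines 1 and 2 form the *initialization*. Afterwards the empirical MDP stays communicating, since an observed transition keeps a positive frequency. As in [4], a visit to a state includes playing an action there.

## 4. Regret Bound for SAT-RL

**Theorem 1.** *Let $\rho^*>\sigma$. The expected $\sigma$-regret of* SAT-RL *over its whole infinite run is at most*

$$\tilde O\left(AS^2D^3+\frac{ASD^{7/2}}{(\Delta_*^\sigma)^2}+\frac{AS^2D_W^3}{\Delta^{\sigma,-}}\right),$$

*where $\tilde O$ suppresses factors polylogarithmic in $A$, $S$, $D$, and $1/\Delta_*^\sigma$.*

Costs are nonnegative, so the bound holds after any number of steps. Since $D\ge1$ and $\Delta_*^\sigma\le1$, each of the first two terms is at most the first term of (1). The last term is at most the last term of (1), as $\Delta^{\sigma,-}\le\Delta^{\sigma,+}$. Our logarithmic factors are among those suppressed in (1), as $D\le D_W$. Thus Theorem 1 implies Theorem 2 of [4]. It also confirms the suggestion in [4] that the factor $\Delta^{\sigma,+}/\Delta^{\sigma,-}$ is unnecessary.

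### 4.1. Reduction to Sample Means

Write $\operatorname{sp}(h):=\max h-\min h$. A *bias function* of $\pi$ is a solution $h_\pi$ of

$$r(s,\pi(s))+\sum_{s'}p(s'|s,\pi(s))\,h_\pi(s')-h_\pi(s)=\rho_\pi\qquad(s\in\mathcal S). \tag{4}$$

The first lemma is standard, and we include its proof for completeness.

**Lemma 1.** *Every unichain policy has a bias function with $\operatorname{sp}(h_\pi)\le D_W$. Some optimal policy $\pi^*$ has a bias function with $\operatorname{sp}(h_{\pi^*})\le D$.*

*Proof.* Let $\pi$ be unichain and $z$ recurrent. Define $h_\pi(s)$ as the expected sum of the rewards, each reduced by $\rho_\pi$, collected from $s$ until $z$ is reached. Thus $h_\pi(z)=0$, and all values lie in $[-\rho_\pi D_W,(1-\rho_\pi)D_W]$. Conditioning on the first step gives (4) for $s\ne z$. Both sides of (4) average to $\rho_\pi$ under the stationary distribution, which has positive mass at $z$. So (4) holds at $z$ as well.

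Next, let $h$ solve (3) and let $\pi^*$ attain the maxima. Then $h$ is a bias function of $\pi^*$. By (3), no action increases $h$ by more than $1$ in expectation. Following a fastest policy from any $s$ to any $z$ therefore gives $h(z)-h(s)\le D$. □

From now on $\pi$ is either unichain or equal to $\pi^*$, and $h_\pi$ is fixed as in Lemma 1. If $\pi^*$ is unichain, we use its function of span at most $D\le D_W$. These functions depend only on $M$.

As usual, we draw in advance for each pair $(s,a)$ an i.i.d. sequence $(Z_i(s,a),Y_i(s,a))_{i\ge1}$ of rewards and successor states. The $i$th play of $(s,a)$ reveals the $i$th entry. Define

$$\hat\rho_\pi(s,n):=\frac1n\sum_{i=1}^n\Big(Z_i(s,\pi(s))+h_\pi\big(Y_i(s,\pi(s))\big)-h_\pi(s)\Big).$$

The summands are i.i.d., and by (4) their mean is $\rho_\pi$, whatever the state $s$. For fixed $\pi,s,n$, either sign, and $x>0$, Hoeffding's inequality gives

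$$\mathbb P\big(\pm(\hat\rho_\pi(s,n)-\rho_\pi)\ge x\big)\le\exp\left(-\frac{2nx^2}{(\operatorname{sp}(h_\pi)+1)^2}\right). \tag{5}$$

**Lemma 2.** *Let $\mu(s)$ be the expected long-run fraction of time that $\pi$ spends in $s$ when run in $M_k$ from $s_k$. Then*

$$\rho_\pi(M_k,s_k)=\sum_s\mu(s)\,\hat\rho_\pi\big(s,N_k(s,\pi(s))\big).$$

*Proof.* Let $\hat r$ and $\hat P$ be the reward vector and the transition matrix of $\pi$ in $M_k$. The left side is $\mu\hat r$, the right side is $\mu(\hat r+\hat Ph_\pi-h_\pi)$, and $\mu\hat P=\mu$. □

This identity holds on every sample path, so it may be applied to a policy chosen from the data.

### 4.2. Proof of Theorem 1

Let $R_{\rm Exploit}$, $R_{\rm Init}$, and $R_{\rm Explore}$ be the expected total costs of the exploitation episodes, the initialization, and the exploration episodes.

**Upper Bound on Exploitation Regret.** Put $H:=D_W+1$, and consider an exploitation episode $k$ of length $L_k$. Under $\pi_k$, each $z\in I_k$ is reachable from every state in $M_k$. The same is then true in $M$, where all transitions of $M_k$ were observed. Hence $\pi_k$ is unichain, and from any state it completes a visit to $z$ in at most $H$ expected steps.

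By Markov's inequality, a block of $\lfloor eH\rfloor$ steps misses $z$ with probability at most $1/e$, wherever it starts. So $j$ consecutive blocks miss some state of $I_k$ with probability at most $Se^{-j}$, and by (2),

$$\mathbb E[L_k\mid\text{history before episode }k]\le eH\sum_{j\ge0}\min\{1,Se^{-j}\}\le eH(2+\log S). \tag{6}$$

Each step of the episode costs $\Delta_k:=\max\{0,\sigma-\rho_{\pi_k}\}$. For $x>0$, let $B(x)$ be the number of exploitation episodes with $\Delta_k\ge x$. Call a triple $(s,a,n)$ *misleading* if $\hat\rho_\pi(s,n)\ge\rho_\pi+x$ for some unichain $\pi$ with $\pi(s)=a$.

An episode counted by $B(x)$ has $\rho_{\pi_k}(M_k,s_k)\ge\sigma\ge\rho_{\pi_k}+x$. In Lemma 2 for $\pi_k$, the distribution $\mu$ is supported on $I_k$. Hence there is $s\in I_k$ such that $(s,a,N_k(s,a))$ is misleading for $a=\pi_k(s)$. The episode plays $(s,a)$ and raises its count, so no later episode yields the same triple. Thus $B(x)$ is at most the number of misleading triples. As there are $A^S$ policies, (5) and (2) give

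$$\mathbb E[B(x)]\le AS\sum_{n\ge1}\min\big\{1,A^Se^{-2nx^2/H^2}\big\}\le\frac{C}{2x^2},\qquad C:=AS(1+S\log A)H^2 .$$

No $\Delta_k$ lies strictly between $0$ and $\Delta^{\sigma,-}$. Summing over exploitation episodes, we therefore get

$$\mathbb E\Big[\sum_k\Delta_k\Big]=\Delta^{\sigma,-}\,\mathbb E[B(\Delta^{\sigma,-})]+\int_{\Delta^{\sigma,-}}^\infty\mathbb E[B(x)]\,dx\le\frac{C}{\Delta^{\sigma,-}}.$$

The type of an episode and $\Delta_k$ are determined when it starts, so (6) yields

$$R_{\rm Exploit}\le eH(2+\log S)\,\frac{C}{\Delta^{\sigma,-}}=\tilde O\left(\frac{AS^2D_W^3}{\Delta^{\sigma,-}}\right). \tag{7}$$

**Upper Bound on Initialization Regret.** By (G1) and (G2),

$$R_{\rm Init}\le2G+2G'=\tilde O(AS^2D^3). \tag{8}$$

**Upper Bound on Exploration Regret.** Suppose that episode $k$ is the $m$th exploration episode. At its start all counts are at least $b=mS+1$. Since $\pi_k$ is optimal in $M_k$, we have $\rho_{\pi^*}(M_k,s_k)<\sigma$. By Lemma 2, there are a state $s$ and an $n>mS$ with $\hat\rho_{\pi^*}(s,n)<\sigma=\rho^*-\Delta_*^\sigma$.

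Put $c:=2(\Delta_*^\sigma)^2/(D+1)^2\le1$. By (5), an $m$th exploration episode occurs with probability at most

$$S\sum_{n>mS}e^{-cn}\le\frac Sc\,e^{-cSm}.$$

Such an episode requests at most $S$ samples per pair, so by (G1) its expected length given the past is at most $2G$. Summing over $m$ with (2),

$$R_{\rm Explore}\le2G\,\frac{1+\log(S/c)}{cS}=\tilde O\left(\frac{ASD^{7/2}}{(\Delta_*^\sigma)^2}\right). \tag{9}$$

Adding (7), (8), and (9) proves the theorem. □

## 5. Conclusion

SAT-RL has bounded $\sigma$-regret for the same reason as its counterpart for bandits. It exploits a bad policy only when a sample mean is too high, and doing so adds a sample to that mean. It explores only when one of $S$ sample means belonging to $\pi^*$ is too low. The guarantees for the subroutines play no part in counting these episodes and only determine the price of sampling.

We have not revisited the variants SAT-RL2 and SAT-UCRL of [4]. Our argument also leaves open the questions raised there of whether $D_W$ can be replaced by $D$, and whether the dependence on $\Delta_*^\sigma$ can be improved.

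## Appendix: Details on the Subroutines

**A.1. Property (G2).** The guarantee in [13, Appendix I.1] is as follows. With probability at least $1-\delta$, GOSPRL-Diam$(\delta,\varepsilon)$ stops within $\tilde O(AS^2D^3/\varepsilon^2)$ steps with empirical transition probabilities $\hat p$, an accuracy $\eta$, and a largest optimistic hitting time $w$ such that

$$\max_{s,a}\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1\le\eta,\qquad \eta w\le\varepsilon,\qquad D\le(1+2\eta w)\,w .$$

For $\varepsilon=\frac12$ this gives $\eta D\le1$. Fix $z$ and let $v(s):=\min_\pi d_\pi(s,z)\in[0,D]$, with $v(z)=0$. In any $s\ne z$, the first action $a$ of a fastest policy satisfies $\sum_{s'}p(s'|s,a)v(s')\le v(s)-1$. Replacing $p$ by $\hat p$ changes the sum by at most $\eta D/2<1$. So some observed transition leads from $s$ to a state with smaller $v$, and following such transitions leads to $z$.

**A.2. Cutting Off Calls.** The limits $G$ and $G'$ depend on $D$, but the learner need not know them. Number the calls of a loop $i=0,1,\dots$ and abandon call $i$ after $\lfloor(3/2)^i\rfloor$ steps. Let $i_0$ be minimal with $(3/2)^{i_0}\ge G$. From call $i_0$ on, each call succeeds with probability at least $\frac12$ given the past. The expected length of the loop is thus at most

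$$\sum_{i<i_0}(3/2)^i+\sum_{j\ge0}2^{-j}(3/2)^{i_0+j}\le6\,(3/2)^{i_0}\le9G,$$

and likewise for $G'$. With this implementation, the factors $2$ in (8) and (9) become $9$ and nothing else changes.
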